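# First- and Second-Order Regret for Finite-Action Linear Bandits, and the Price of Confidence under a Linear Optimization Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial linear bandits with bounded losses and at most $K$ actions in $\mathbb R^d$, accessed through a linear optimization oracle. We give a polynomial-time algorithm whose regret against any fixed action is $O(\sqrt{\xi V}+\xi)$ with probability $1-\delta$, where $\xi=d\log(KT)\log(T/\delta)$. The quantity $V$ need not be known. It can be the squared error of given loss predictions, the second-order variation of the losses or, for nonnegative losses, the comparator's cumulative loss. Up to logarithmic factors in $T$, this replaces the coefficient $d$ in the bounds of Ito, Hirahara, Soma and Yoshida by $\sqrt{d\log K}$.

We also show that the product $\log K\cdot\log(1/\delta)$ is unavoidable. Suppose that $\log d\lesssim\log K\lesssim d$, $\log M\lesssim d$, $\delta\le e^{-2}$, and $V$ is large enough. Then every algorithm making $M$ oracle calls has, on some instance, regret $\tilde\Omega(\sqrt{dV\log K\log(1/\delta)/\log M})$ with probability more than $\delta$. A parameter of our algorithm realizes this trade-off, and with $\mathrm{poly}(d,K,T)$ calls the product becomes the sum $\log K+\log(1/\delta)$.

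## 1 Introduction

In the *adversarial linear bandit problem*, a learner picks an action $a_t\in\mathcal A\subseteq\mathbb R^d$ in each of $T$ rounds and observes only its loss $\langle\ell_t,a_t\rangle\in[-1,1]$. The regret against $a^*\in\mathcal A$ is
$$R_T(a^*)=\sum_{t=1}^T\langle \ell_t,a_t-a^*\rangle .$$

The minimax rate $\tilde\Theta(d\sqrt T)$ has been refined in two ways. For $K$ actions, exponential weights over $\mathcal A$ gives $O(\sqrt{dT\log K})$ [7]. For benign losses, Ito, Hirahara, Soma and Yoshida [14] obtain $\tilde O(d\sqrt V)$, where $V$ is a first- or second-order measure of the losses. Their algorithm needs only a linear optimization oracle, so it applies to exponentially large action sets.

Neither refinement contains the other. The authors of [14] observe that their bounds are not tight for multi-armed bandits, and suggest that continuous multiplicative weights fails to exploit the structure of the action set. This raises two questions. Is $\sqrt{dV\log K}$ attainable? If so, what is lost by seeing $\mathcal A$ only through an oracle?

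**Table 1.** Regret bounds, omitting additive terms and logarithmic factors in $d$ and $T$.

| Source | Bound | Guarantee | Computation |
|---|---|---|---|
| [7] | $\sqrt{dT\log K}$ | expectation | enumerates $\mathcal A$ |
| [27] | $\sqrt{dT\log (K/\delta)}$ | probability $1-\delta$ | enumerates $\mathcal A$ |
| [14] | $d\sqrt V$ | expectation | $\mathrm{poly}(d,T)$ |
| **Theorems 1–3** | $\sqrt{dV\log K\log(1/\delta)}$ | probability $1-\delta$, fixed $a^*$ | $\mathrm{poly}(d,T)$ |
| **Theorems 1–3** | $\sqrt{dV\log (K/\delta)}$ | probability $1-\delta$, all $a^*$ | $\mathrm{poly}(d,K,T)$ |
| **Theorem 4** | $\Omega\big(\sqrt{dV\log K\log(1/\delta)/\log M}\big)$ | under the conditions in Section 5 | any time, $M$ calls |

### Our contributions

1. **Upper bounds.** For every integer $n\ge T$, we give an algorithm with $\mathrm{poly}(d,n)$ oracle calls and running time. Against an adaptive adversary and any fixed $a^*$, its regret is $O(\sqrt{\xi V}+\xi)$ with probability $1-\delta$, where
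$$\xi=d\log T\cdot\frac{\log(nK)\,\log(n/\delta)}{\log n}.\tag{1}$$
This holds for prediction errors (Theorem 1), for second-order variation (Theorem 2), and for small nonnegative losses (Theorem 3). The algorithm knows $K$, $T$ and $\delta$, but not $V$.

2. **Lower bound.** The term $\log K\log(1/\delta)/\log n$ in (1) is necessary, even with unlimited computation between oracle calls (Theorem 4). For example, take $\log K=\Theta(d)$, $\delta=e^{-d}$, $\log T\ll d$ and large $V$. With polynomially many calls the optimal regret is $\tilde\Theta(d^{3/2}\sqrt V)$, whereas $\tilde O(d\sqrt V)$ is attainable with unlimited calls.

Thus an oracle costs only logarithmic factors at polynomially small failure probabilities, even for data-dependent bounds. It can cost a polynomial factor in the far tail.

The algorithm follows a perturbed leader, with Gaussian perturbations whose covariance accumulates the loss estimates. Two ingredients drive the analysis.

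The first is a new loss estimator. Least squares has a small norm on average, but a first-order bound needs a small norm for *every* action that might be played. We use Gaussian hypercontractivity to show that such an estimator exists, and compute one by convex optimization. This is where $\log K$ enters.

The second is to keep only the most favorable $1/n$ fraction of the perturbations. This gives each action a bonus proportional to the standard deviation of its estimated loss, although the oracle cannot optimize such a bonus directly.

## 2 Related Work

Second-order and prediction-dependent bounds for linear bandits begin with Hazan and Kale [11] and Rakhlin and Sridharan [21]. Our bounds have the form of those in [14], and we borrow that paper's method for learning the predictions. For multi-armed bandits, comparable bounds in expectation are due to Wei and Luo [25]. Lee et al. [17] prove high-probability data-dependent bounds for linear bandits, with higher powers of $d$.

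The worst-case rate $\tilde O(\sqrt{dT\log K})$ is efficiently attainable for paths in acyclic graphs [12; 18] and for $m$-sets [4]. The latter result has the tail bound $O(\sqrt{dT\log(K/\delta)})$. Theorem 4 shows that this tail cannot be attained on general action sets with polynomially many oracle calls. Banihashem and Hajiaghayi [5] give an oracle-efficient $\sqrt T$ bound for contextual bandits with adversarial losses.

Following the perturbed leader with an oracle goes back to Kalai and Vempala [15], and we use the smoothing analysis of Abernethy et al. [1]. The closest algorithm of this kind is that of Wei [24], which attains $\sqrt T$ bandit regret on general action sets.

Several other ingredients have precedents:

- Accumulated covariances come from AdaGrad [9], and occasional rescaling steps appear in [8; 17].
- Estimators are chosen by optimization in [16], and the entropy of the leader controls regret in [23].
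- Optimism through repeated or tilted sampling appears in [2; 26]. Our potential is a conditional value at risk [22].

Hazan and Koren [13] prove oracle lower bounds for prediction with expert advice. Our lower bound combines the difficulty of finding a long spike in a convex body [6] with a change of measure of the kind used by Gerchinovitz and Lattimore [10].

## 3 Preliminaries

For $P\succeq0$, write $\|x\|_P=\sqrt{x^\top Px}$. Logarithms are natural. We use the following consequence of hypercontractivity.

**Lemma 1.** *Let $\omega,g$ be independent standard Gaussian vectors and let $\rho\in(0,1)$. Let $\mathcal E$ be an event of probability $q$ that is determined by $\sqrt\rho\,\omega+\sqrt{1-\rho}\,g$. If $x$ is a vector-valued function of $\omega$, and $P\succ0$ satisfies $P\succeq\mathbf E[xx^\top]$, then*
$$\|\mathbf E[x\mathbf 1_{\mathcal E}]\|_{P^{-1}}\le q^{1-\rho}.$$

*Proof.* Nelson's inequality [20] states that $\|\mathbf E[h(\sqrt\rho\,\omega+\sqrt{1-\rho}\,g)\mid\omega]\|_{L^2}\le\|h\|_{L^{1+\rho}}$. Hence $\|\Pr(\mathcal E\mid\omega)\|_{L^2}\le q^{1/(1+\rho)}\le q^{1-\rho}$. By Cauchy–Schwarz, $\langle u,\mathbf E[x\mathbf 1_{\mathcal E}]\rangle\le\|u\|_P\,q^{1-\rho}$ for every $u$. ∎

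### 3.1 Adversarial Linear Bandits

The action set spans $\mathbb R^d$ and has at most $K$ elements. The learner knows $d$, $K$ and $T\ge2$. It accesses $\mathcal A$ through an oracle $\mathcal O(y)\in\arg\min_{a\in\mathcal A}\langle y,a\rangle$. Put
$$f(y)=\min_{a\in\mathcal A}\langle y,a\rangle,\qquad \|\ell\|_*=\max_{a\in\mathcal A}|\langle\ell,a\rangle|,\qquad \mathcal L=\{\ell:\|\ell\|_*\le1\}.$$
In round $t$, the learner receives a prediction $m_t\in\mathcal L$, and the adversary chooses $\ell_t\in\mathcal L$. Both may depend on earlier rounds. Define
$$y_t=\langle\ell_t-m_t,a_t\rangle,\qquad V_t=\sum_{s\le t}y_s^2 .$$
Running times count real arithmetic operations and Gaussian samples.

We make two normalizations, each costing $\mathrm{poly}(d)$ oracle calls. First, we may assume $0\notin\mathcal A$. To arrange this, append a coordinate equal to $1$ to the actions and $0$ to the losses, and pass to the span of the new actions. The dimension grows by at most one. Second, we take a 2-barycentric spanner [3] as the coordinate basis. Then
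$$e_1,\dots,e_d\in\mathcal A\subseteq[-2,2]^d,\qquad \mathcal L\subseteq[-1,1]^d .$$

## 4 Algorithms and Regret Upper Bounds

### 4.1 Algorithm with predicted loss vectors

Fix $\delta\in(0,1)$ and an integer $n\ge T$. Let $c_n$ be the mean of a standard Gaussian conditioned on its upper tail of probability $1/n$. Recall that $c_n=\Theta(\sqrt{\log n})$ and $c_n^2\le2\log n$. Set
$$D=\log\frac{3T}{\delta},\quad \kappa=\log(6nKT^2),\quad \lambda=\max\Big\{1,\frac{3\sqrt D}{c_n}\Big\},\quad \beta=\lambda^2\kappa,$$
$$\rho=\frac1\kappa,\qquad \theta=\frac1{2\sqrt\beta},\qquad\varepsilon=T^{-4},\qquad N=n^{18}.$$
These choices give
$$\max\{D,\kappa\}\le\beta,\qquad d\beta\log T=O(\xi).\tag{2}$$
If $T<\max\{100,d\beta\}$, playing any action has regret $2T=O(\xi)$. We therefore assume $T\ge\max\{100,d\beta\}$.

**The perturbed leader.** Given $z\in\mathbb R^d$ and $\Gamma\succ0$, take independent standard Gaussian vectors $\omega,g,g'$ and put
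$$Z=z+\Gamma^{1/2}\big(\sqrt\rho\,\omega+\sqrt{1-\rho}\,g\big),\qquad Z'=z+\Gamma^{1/2}\big(\sqrt\rho\,\omega+\sqrt{1-\rho}\,g'\big).$$
Since $\mathcal A$ is finite and omits $0$, the law of $f(Z)$ has no atoms. Choose $S$ so that $\mathcal E=\{f(Z)\le S\}$ has probability $1/n$. Define
$$\Phi(z,\Gamma)=\mathbf E[f(Z)\mid\mathcal E],\qquad \mu(z,\Gamma)=\mathbf E[\mathcal O(Z)\mid\mathcal E],$$
$$x(\omega)=n\,\mathbf E[\mathcal O(Z)\mathbf 1_{\mathcal E}\mid\omega],\qquad Q(z,\Gamma)=\mathbf E[xx^\top].$$
We have $\mu=\mathbf E[x]$, so $|\langle v,\mu\rangle|\le\|v\|_Q$ for every $v$.

**The subroutine $\mathrm{Design}(z,\Gamma)$** builds a sampling distribution and an estimator.

1. Draw $N$ independent copies $(Z_i,Z_i')$ of $(Z,Z')$. Let $\hat S$ be the $(N/n)$-th smallest value of $f(Z_i)$.
2. Let $\hat Q$ be $2\varepsilon I$ plus the symmetric part of
$$\frac{n^2}{N}\sum_i\mathcal O(Z_i)\mathcal O(Z_i')^\top\mathbf 1\{f(Z_i)\le\hat S,\ f(Z_i')\le\hat S\}.$$
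3. Form a list of actions $b_i$ with probabilities $p_i$. It contains the $N/n$ actions $\mathcal O(Z_i)$ with $f(Z_i)\le\hat S$, each with probability $(1-1/T)n/N$. It also contains $e_1,\dots,e_d$, each with probability $1/(dT)$.
4. Minimize $\max_i\|\phi_i\|_{\hat Q}$, to additive accuracy $1/2$, over vectors $\phi_i\in\mathbb R^d$ satisfying
$$\sum_ip_i\,\phi_ib_i^\top=I.\tag{3}$$

The call *fails* if $\hat Q\not\succeq\varepsilon I$ or if the value found exceeds $6$. It is *good* if it does not fail and
$$\hat Q\succeq Q,\qquad \Big|\Big\langle\ell,\sum_ip_ib_i-\mu\Big\rangle\Big|\le\frac3T\quad\text{for all }\ell\in\mathcal L.\tag{4}$$

**Lemma 2.** *For every $(z,\Gamma)$, a call is good with probability at least $1-\delta/(3T^3)$.*

The proof is in Appendix A. The point is that every $\phi_i$ has $Q$-norm at most $6$, whatever the dimension.

> **Algorithm 1**
>
> Set $\hat L_0=0$ and $\Gamma=I$. For $t=1,\dots,T$:
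>
> 1. Receive $m_t$ and put $z_t=\hat L_{t-1}+m_t$.
> 2. Call $\mathrm{Design}(z_t,\Gamma)$. If it fails, play a fixed action in all remaining rounds.
> 3. If some $\|\phi_i\|_{\Gamma^{-1}}>\theta/(4\lambda)$, put $w=\theta\phi_i/\|\phi_i\|_{\Gamma^{-1}}$, replace $\Gamma$ by $\Gamma+ww^\top$, and return to step 2. Call this an *inflation*.
> 4. Put $\eta_t=(16+V_{t-1}/D)^{-1/2}$ and $\tilde p_i\propto p_i\exp(-\eta_t\langle m_t,b_i\rangle)$. Draw $i\sim\tilde p$ and play $a_t=b_i$.
> 5. Put $v_t=(p_i/\tilde p_i)\,y_t\,\phi_i$ and $\hat L_t=z_t+v_t$. Replace $\Gamma$ by $\Gamma+\lambda^2v_tv_t^\top$.

By (3), $\hat\ell_t=m_t+v_t$ is an unbiased estimator of $\ell_t$. The tilt in step 4 controls random fluctuations in the predicted part of the loss, which $V_T$ does not measure.

The next lemma, proved in Appendix B, collects the properties of the potential $\Phi$.

**Lemma 3.** *Write $\mu=\mu(z,\Gamma)$ and $Q=Q(z,\Gamma)$.*

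*(a) For every $z'$, we have $\Phi(z',\Gamma)\le\Phi(z,\Gamma)+\langle z'-z,\mu\rangle$.*

*(b) For every $a\in\mathcal A$, we have $\Phi(z,\Gamma)\le\langle z,a\rangle-c_n\|a\|_\Gamma$. Also $\Phi(0,I)\ge-3\sqrt{d\kappa}$.*

*(c) If $\sqrt\kappa\,\|w\|_{\Gamma^{-1}}\le1/2$ and $s\in[0,1]$, then*
$$\Phi(z+sw,\Gamma+ww^\top)\ge\Phi(z,\Gamma)+s\langle w,\mu\rangle-3\sqrt\kappa\,\|w\|_Q\|w\|_{\Gamma^{-1}}.$$

**Theorem 1.** *Let $\xi$ be given by (1). For every fixed $a^*\in\mathcal A$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T(a^*)=O\left(\sqrt{\xi\sum_{t=1}^T\langle\ell_t-m_t,a_t\rangle^2}+\xi\right).$$

The proof is in Appendix C. Three choices of parameters are of particular interest.

- **Polynomial time.** With $n=T$, we have $\xi=d\log(KT)\log(T/\delta)$. For an oblivious adversary, $a^*$ can be the best action in hindsight.
- **Expectation.** Taking also $\delta=1/T$ gives $\mathbf E[R_T(a^*)]=O(\sqrt{\xi\,\mathbf E[V_T]}+\xi)$, with $\xi=O(d\log(KT)\log T)$.
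- **All comparators.** Take $n=KT$, and use $\delta/K$ in place of $\delta$. A union bound gives the conclusion simultaneously for all $a^*$, with $\xi=O(d\log(KT/\delta)\log T)$.

### 4.2 Second-order regret bound

Following [14], let the learner generate its own predictions:
$$m_t\in\arg\min_{m\in\mathcal L}\Big\{\|m\|_2^2+\sum_{s<t}\langle\ell_s-m,a_s\rangle^2\Big\}.\tag{5}$$
In our coordinates, Lemma 3 of [14] states that for every sequence of losses and actions, and every $m^*\in\mathcal L$,
$$V_T\le\sum_{t=1}^T\langle\ell_t-m^*,a_t\rangle^2+d+16d\log(1+4T).\tag{6}$$
The last two terms are $O(\xi)$, so Theorem 1 gives the following.

**Theorem 2.** *Use the predictions (5) and fix $a^*\in\mathcal A$. With probability at least $1-\delta$,*
$$R_T(a^*)=O\left(\sqrt{\xi\min_{m^*\in\mathcal L}\sum_{t=1}^T\|\ell_t-m^*\|_*^2}+\xi\right).$$

### 4.3 First-order regret bound

**Theorem 3.** *Suppose also that $\langle\ell_t,a\rangle\ge0$ for all $t$ and all $a\in\mathcal A$. On the same event as in Theorem 2,*
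$$R_T(a^*)=O\left(\sqrt{\xi\sum_{t=1}^T\langle\ell_t,a^*\rangle}+\xi\right).$$

*Proof.* Write $L=\sum_t\langle\ell_t,a^*\rangle$ and $R=R_T(a^*)$. Taking $m^*=0$ in (6) gives
$$V_T\le\sum_t\langle\ell_t,a_t\rangle+O(\xi)=L+R+O(\xi).$$
By Theorem 1, $R\le C\sqrt{\xi(L+R)}+C\xi$ for an absolute constant $C$. Since $C\sqrt{\xi(L+R)}\le C\sqrt{\xi L}+R/2+C^2\xi/2$ when $R\ge0$, the claim follows. ∎

For example, suppose the actions are subsets of $[d]$ of size at most $m$, and the item losses lie in $[0,1]$. Then $\log K=O(m\log d)$. Rescaling by $m$ gives expected regret $\tilde O(m\sqrt{dL^*}+dm^2)$ against an oblivious adversary, where $L^*$ is the least cumulative loss. The leading term in [14] is $\tilde O(d\sqrt{mL^*})$. This applies, for instance, to perfect matchings in general graphs and to common bases of two matroids.

### 4.4 Computationally efficient implementation

Appendix C shows that there are fewer than $T^3$ calls to $\mathrm{Design}$. Each makes $2N$ oracle calls and solves one second-order cone program of polynomial size.

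In that program, the vectors attached to the sampled actions can be treated as free variables. Equation (3) then determines the vectors attached to $e_1,\dots,e_d$. An approximate minimizer therefore satisfies (3) exactly.

Two oracle calls give a separation oracle for $\mathcal L$, so (5) can be solved by the ellipsoid method, as in [14]. The total cost is $\mathrm{poly}(d,n)$. We have not optimized the exponent, and the algorithm is not practical as stated.

## 5 Lower Bound

An *$M$-call algorithm* knows the dimension, $K$ and $T$. On every instance it makes at most $M$ oracle calls and plays only elements of the action set. It may use randomness and unlimited computation.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le d$, $M\ge2$, $d\ge64\log(10M)$, $\delta\le e^{-2}$, and let $L$ be an integer with $2\le L\le T$. For every $M$-call algorithm, there are an action set in $\mathbb R^{d+1}$ with at most $K=d5^k+1$ elements, an oracle for it, an action $a^*$, and a fixed loss sequence such that:*

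*(i) all losses lie in $[0,1]$;*

*(ii) $\ell_t=0$ for $t>L$, so that $\sum_t\langle\ell_t,a^*\rangle\le L$ and $\sum_t\|\ell_t\|_*^2\le L$;*

*(iii) with probability greater than $\delta$,*
$$R_T(a^*)\ge c\min\left\{L,\ \sqrt{\frac{d\,k\,L\,\log(1/\delta)}{\log M\,\log L}}\right\}.$$

The proof is in Appendix D. To compare the bounds, let $k\ge\log d$, so that $k=\Theta(\log K)$, and let $L\ge\xi$.

- If $M=\mathrm{poly}(T)$, then Theorems 1–3 with $n=T$ match Theorem 4 up to powers of $\log T$.
- If $M$ exceeds a sufficiently large fixed power of $T$ and $M\le\min\{K,1/\delta\}$, take $n$ to be a small fixed power of $M$. The bounds then match within a factor $O(\log T)$.

The separate contributions of $\log K$ and $\log(1/\delta)$ to (1) are already necessary without computational limits, up to a factor $\log d$ [18; 10]. All these lower bounds concern the worst action set of a given size and dimension.

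## 6 Conclusion

On finite action sets, first- and second-order regret can have the coefficient $\sqrt{d\log K}$, up to logarithms, and a linear optimization oracle suffices. The price of the oracle appears in the tail, where $\log K+\log(1/\delta)$ becomes a product.

We leave one case unresolved. Against an adaptive adversary and the best action in hindsight, a union bound gives our polynomial-time algorithm the leading term $\tilde O(\sqrt{dV}\log K)$ at constant confidence. Theorem 4 shows that this union bound cannot be repaired by improving the tail for a fixed comparator. It does not rule out a different argument. Reducing the running time to a practical level is a separate question.

## A Proof of Lemma 2

Recall that $n\ge T\ge100$, and that $d\le T$ and $D\le T$ by (2).

**An estimator for the exact distribution.** Put $P=Q+\varepsilon I$. For $a\in\mathcal A$, define
$$\mathcal E_a=\mathcal E\cap\{\mathcal O(Z)=a\},\qquad q_a=\Pr(\mathcal E_a),\qquad\psi_a=P^{-1}\mathbf E[x\mathbf 1_{\mathcal E_a}].$$
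Lemma 1 gives $\|\psi_a\|_P\le q_a^{1-\rho}$. Conditioning on $\omega$ gives
$$n\sum_a\psi_aa^\top=P^{-1}\mathbf E\big[x\cdot n\,\mathcal O(Z)^\top\mathbf 1_{\mathcal E}\big]=P^{-1}Q=I-\varepsilon P^{-1}.$$

Let $\phi(a)=\psi_a/q_a$ if $q_a\ge e^{-\kappa}$, and let $\phi(a)=0$ otherwise. Since $\rho\kappa=1$, we have $\|\phi(a)\|_P\le e$ for every $a$. The residual
$$\bar R=I-n\sum_aq_a\phi(a)a^\top=\varepsilon P^{-1}+n\sum_{a:\,q_a<e^{-\kappa}}\psi_aa^\top$$
satisfies, for each $j$,
$$\|\bar Re_j\|_P\le\sqrt\varepsilon+2nKe^{1-\kappa}\le2T^{-2}.\tag{7}$$

**Sampling errors.** Consider the averages over $i\le N$ of the following three quantities:
$$n\,\mathcal O(Z_i)\mathbf 1\{f(Z_i)\le S\},$$
$$n^2\,\mathcal O(Z_i)\mathcal O(Z_i')^\top\mathbf 1\{f(Z_i)\le S,\ f(Z_i')\le S\},$$
$$n\,P^{1/2}\phi(\mathcal O(Z_i))\,\mathcal O(Z_i)^\top\mathbf 1\{f(Z_i)\le S\}.$$
Their means are $\mu$, $Q$ and $P^{1/2}(I-\bar R)$. For the second, we use that $Z$ and $Z'$ are independent given $\omega$. There are at most $3d^2$ entries, each bounded in absolute value by $6n^2$.

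Put $\tau=n^{-8}$. By Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality [19], both of the following hold except with probability $(6d^2+4)e^{-N\tau^2/2}$:

- Every entry of the three averages is within $6n^2\tau$ of its mean.
- The empirical distribution functions of the $f(Z_i)$ and of the $f(Z_i')$ are uniformly within $\tau$ of their common distribution function.

The exceptional probability is at most $10T^2e^{-T^2/2}\le T^{-2}e^{-T}\le\delta/(3T^3)$.

On the remaining event, $|\Pr(f(Z)\le\hat S)-1/n|\le\tau$, where $Z$ is a fresh copy. Replacing $S$ by $\hat S$ therefore changes at most $\tau N$ indicators for the $Z_i$ and at most $3\tau N$ for the $Z_i'$. After this replacement, every entry is within $30n^2\tau=30n^{-6}$ of its original mean.

Since $30dn^{-6}\le\varepsilon$, the second average gives
$$P\preceq\hat Q\preceq Q+3\varepsilon I\preceq3P.$$
The first average gives the second part of (4). Indeed, sampling contributes at most $30dn^{-6}\le1/T$, and mixing in the basis vectors contributes at most $2/T$.

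**Feasibility.** Put $R=I-\frac nN\sum_i\phi(b_i)b_i^\top$, where the sum is over the sampled actions in the list. The third average and (7) give $\|Re_j\|_P\le3T^{-2}$.

Assign the vector $\phi(b_i)/(1-1/T)$ to each sampled action, and the vector $dT\,Re_j$ to $e_j$. These vectors satisfy (3). Each has $P$-norm at most $3$, and hence $\hat Q$-norm at most $3\sqrt3$. As $3\sqrt3+1/2<6$, the call does not fail. ∎

## B Proof of Lemma 3

Let $W$ be an integrable random variable without atoms. For every event $\mathcal E'$ of probability $1/n$ and every real $S'$,
$$\mathbf E[W\mid\mathcal E']=S'+n\,\mathbf E[(W-S')\mathbf 1_{\mathcal E'}]\ge S'-n\,\mathbf E[(S'-W)_+].\tag{8}$$
Equality holds when $\mathcal E'=\{W\le S'\}$. Thus the mean of the lowest $1/n$ fraction of $W$ is both the minimum of the left side over $\mathcal E'$ and the maximum of the right side over $S'$.

**(a)** Use the event $\mathcal E$ belonging to $(z,\Gamma)$. Then
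$$\Phi(z',\Gamma)\le\mathbf E[f(Z+z'-z)\mid\mathcal E]\le\mathbf E[\langle Z+z'-z,\mathcal O(Z)\rangle\mid\mathcal E]=\Phi(z,\Gamma)+\langle z'-z,\mu\rangle.$$

**(b)** For the first claim, use $f(Z)\le\langle Z,a\rangle$ and take $\mathcal E'$ to be the lower $1/n$ tail of $\langle Z,a\rangle$.

For the second claim, Jensen's inequality and $\|a\|_2^2\le4d$ give, for every $s>0$,
$$e^{-s\Phi(0,I)}\le n\sum_a\mathbf E[e^{-s\langle Z,a\rangle}]\le e^{\kappa+2ds^2}.$$
Take $s=\sqrt{\kappa/(2d)}$.

**(c)** Keep $S$ fixed at its value for $(z,\Gamma)$, and define
$$F(y)=S-n(S-f(y))_+,\qquad \varphi(r)=\mathbf E[F(Z+rw)].$$
The function $F$ is Lipschitz, with gradient $n\,\mathcal O(y)\mathbf 1\{f(y)\le S\}$ almost everywhere. Hence $\varphi(0)=\Phi(z,\Gamma)$ and $\varphi'(0)=\langle w,\mu\rangle$.

Put $u=\sqrt\kappa\,\Gamma^{-1/2}w$, so that $\|u\|_2\le1/2$. Adding $rw$ to $Z$ is the same as adding $ru$ to $\omega$. The Gaussian likelihood ratio therefore gives
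$$\varphi'(r)-\varphi'(0)=\mathbf E\Big[\langle w,x(\omega)\rangle\big(e^{r\langle u,\omega\rangle-r^2\|u\|_2^2/2}-1\big)\Big].$$
By Cauchy–Schwarz and $e^y-1\le ye^y$,
$$|\varphi'(r)-\varphi'(0)|\le\|w\|_Q\sqrt{e^{r^2\|u\|_2^2}-1}\le\|w\|_Q\|u\|_2\,|r|\,e^{r^2/8}.$$
Integrating, we obtain
$$\varphi(r)\ge\Phi(z,\Gamma)+r\langle w,\mu\rangle-\tfrac12\|w\|_Q\|u\|_2\,r^2e^{r^2/8}.$$

Now let $r\sim N(s,1)$ be independent of $Z$. Then $Z+rw\sim N(z+sw,\Gamma+ww^\top)$, so (8) gives $\Phi(z+sw,\Gamma+ww^\top)\ge\mathbf E[\varphi(r)]$. The claim follows from
$$\mathbf E[r^2e^{r^2/8}]=\sqrt{4/3}\;e^{s^2/6}\Big(\frac43+\frac{16s^2}{9}\Big)<6.\qquad∎$$

## C Proof of Theorem 1

**Counting the updates.** Each call that does not fail is followed by one update $\Gamma\leftarrow\Gamma+ww^\top$. This is either an inflation or the update with $w_t=\lambda v_t$ in step 5.

In an inflation, $w$ equals $\phi_i$ times a positive number smaller than $4\lambda$. In step 5, $|y_t|\le2$ and $p_i/\tilde p_i\le e^{2\eta_t}<2$. So in both cases,
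$$\|w\|_{\Gamma^{-1}}\le\theta,\qquad\|w\|_{\hat Q}\le24\lambda,\qquad\|w\|_2^2\le576\lambda^2/\varepsilon\le576T^5.\tag{9}$$
Moreover, $\|v_t\|_{\hat Q}\le12|y_t|$.

During the first $T^3$ updates, (9) implies $\Gamma\preceq T^{10}I$. Each update multiplies $\det\Gamma$ by $1+\|w\|_{\Gamma^{-1}}^2$, and $y\le1.2\log(1+y)$ on $[0,1/4]$. Summing over these updates gives
$$\sum\|w\|_{\Gamma^{-1}}^2\le12d\log T.\tag{10}$$
Each inflation contributes exactly $\theta^2$ to this sum, so their number $J$ satisfies
$$J\le48d\beta\log T\le48T\log T.$$
Since $J+T+1<T^3$, there are fewer than $T^3$ calls in total, and these bounds hold for the whole run. By Lemma 2, the event $\mathcal G$ that all calls are good has probability at least $1-\delta/3$.

**Decomposing the regret.** Let $\Gamma_t^0$ be the covariance at the start of round $t$, and let $\Gamma_t$ be the covariance at step 4. Put
$$\mu_t=\mu(z_t,\Gamma_t),\qquad \bar a_t=\sum_ip_ib_i,\qquad r_t=\ell_t-m_t,\qquad\sigma=\|a^*\|_{\Gamma_{T+1}^0}.$$
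Let $\mathbf E_t$ denote expectation given $\ell_t$ and everything before the draw in step 4. By (3), $\mathbf E_t[v_t]=r_t$. We have
$$R_T(a^*)=\underbrace{\sum_t\langle\hat\ell_t,\mu_t-a^*\rangle}_{\mathrm I}+\underbrace{\sum_t\langle v_t-r_t,a^*-\mu_t\rangle}_{\mathrm{II}}+\underbrace{\sum_t\langle\ell_t,a_t-\bar a_t\rangle}_{\mathrm{III}}+\sum_t\langle\ell_t,\bar a_t-\mu_t\rangle.$$
On $\mathcal G$, the last sum is at most $3$ by (4).

In the martingale arguments below, all increments after a failed call are set to zero. We use the inequality
$$e^{y-y^2}\le1+y\qquad(y\ge-1/2).\tag{11}$$

**Term I.** Work on $\mathcal G$, and let $J_t$ be the number of inflations in round $t$. By Lemma 3(a),
$$\Phi(z_t,\Gamma_t^0)\ge\Phi(\hat L_{t-1},\Gamma_t^0)+\langle m_t,\mu(z_t,\Gamma_t^0)\rangle\ge\Phi(\hat L_{t-1},\Gamma_t^0)+\langle m_t,\mu_t\rangle-2J_t.$$
The second inequality holds because the two means coincide if $J_t=0$, and both lie in the convex hull of $\mathcal A$.

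Lemma 3(c) applies to every update, since $\sqrt\kappa\,\theta\le1/2$. With $s=0$ and (9), it shows that each inflation lowers $\Phi(z_t,\cdot)$ by at most $3\sqrt\kappa\cdot24\lambda\theta=36$. With $w=w_t$ and $s=1/\lambda$, it gives
$$\Phi(\hat L_t,\Gamma_{t+1}^0)\ge\Phi(z_t,\Gamma_t)+\langle v_t,\mu_t\rangle-36\sqrt\beta\,|y_t|\,\|w_t\|_{\Gamma_t^{-1}}.$$
Sum these inequalities over $t$. Lemma 3(b), Cauchy–Schwarz and (10) yield
$$\mathrm I\le-c_n\sigma+3\sqrt{d\kappa}+38J+36\sqrt{12d\beta V_T\log T}.\tag{12}$$

**Term II.** Put $X_t=\langle v_t,a^*-\mu_t\rangle$, so that $\mathrm{II}=\sum_t(X_t-\mathbf E_t[X_t])$. Let $B_t$ be the largest possible value of $|X_t|$ over the draw in step 4. It is determined before that draw.

If $\eta>0$ and $\eta B_t\le1/2$, then (11) gives
$$\mathbf E_t\big[\exp\big(\eta(X_t-\mathbf E_t[X_t])-\eta^2X_t^2\big)\big]\le1.$$
Apply Markov's inequality and a union bound. With probability at least $1-Te^{-D}=1-\delta/3$, every $\eta\in\{2^{-1},\dots,2^{-T}\}$ satisfies
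$$\sum_{t:\,\eta B_t\le1/2}(X_t-\mathbf E_t[X_t])\le\eta\sum_tX_t^2+\frac D\eta.\tag{13}$$

Define $H=\sigma/\lambda+12\sqrt{V_T}+48\sqrt D$. On $\mathcal G$, we have $|\langle v_t,\mu_t\rangle|\le\|v_t\|_Q\le12|y_t|$. The covariance updates give $\lambda^2\sum_t\langle v_t,a^*\rangle^2\le\sigma^2$. Together with (9) and $\theta\le1/(2\sqrt D)$, these facts imply
$$\sum_tX_t^2\le H^2,\qquad B_t\le\frac{\theta\sigma}{\lambda}+24\le\frac{H}{2\sqrt D}.$$

Since $\Gamma\preceq T^{10}I$, we have $48\sqrt D\le H\le T^6$. Hence some $\eta$ in the grid lies in $(\sqrt D/(2H),\sqrt D/H]$. For this $\eta$, every round appears in the sum (13), and
$$\mathrm{II}\le3\sqrt D\,H\le c_n\sigma+36\sqrt{DV_T}+144D.\tag{14}$$
The last step uses $\lambda\ge3\sqrt D/c_n$.

**Term III.** Put $U_t=\langle\ell_t,a_t-\bar a_t\rangle$. Jensen's inequality, applied to the normalizing constant of $\tilde p$, gives $\tilde p_i\le p_i\exp(-\eta_t\langle m_t,b_i-\bar a_t\rangle)$. Since $\eta_t\le1/4$ and $|\langle r_t,b_i\rangle|\le2$, inequality (11) gives
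$$\mathbf E_t\big[e^{\eta_tU_t-\eta_t^2y_t^2}\big]\le e^{-\eta_t\langle r_t,\bar a_t\rangle}\sum_ip_i\big(1+\eta_t\langle r_t,b_i\rangle\big)\le1.$$
So with probability at least $1-\delta/3$, simultaneously for all $s\le T$,
$$\sum_{t=s}^T\eta_t(U_t-\eta_ty_t^2)\le D.$$
Multiply by $1/\eta_s-1/\eta_{s-1}\ge0$, with the convention $1/\eta_0=0$, and sum over $s$. The result is $\sum_tU_t\le\sum_t\eta_ty_t^2+D/\eta_T$.

Since $\eta_t^2V_t\le D$, we have $\sum_t\eta_ty_t^2\le2\sqrt{DV_T}$. Therefore
$$\mathrm{III}\le3\sqrt{DV_T}+4D.\tag{15}$$

**Conclusion.** With probability at least $1-\delta$, the bounds (12), (14) and (15) all hold. The terms containing $\sigma$ cancel. By (2) and the bound on $J$,
$$R_T(a^*)=O\big(\sqrt{d\beta V_T\log T}+d\beta\log T\big)=O\big(\sqrt{\xi V_T}+\xi\big).\qquad∎$$

## D Proof of Theorem 4

We hide one long action behind a set of short ones. With probability more than $\delta$, the observations look like pure noise, and the algorithm never finds the long action.

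**The action sets.** Split the first $d$ coordinates into $\lceil d/k\rceil\le2d/k$ blocks of size at most $k$. In each block, take a $1/2$-net of the unit sphere with at most $5^k$ points. Let $\mathcal B\subset\mathbb R^d$ be the union of these nets. For every $q\in\mathbb R^d$, the block carrying the largest part of $q$ shows that
$$\min_{b\in\mathcal B}\langle q,b\rangle\le-\sqrt{k/(8d)}\,\|q\|_2.$$

Put $\Lambda=\log(10M)$ and $\alpha=\sqrt{k/(16d\Lambda)}$. For $s\in\{\pm1\}^d$, define
$$\mathcal A_0=\mathcal B\times\{1\},\qquad a_s^*=(\alpha s,1),\qquad\mathcal A_s=\mathcal A_0\cup\{a_s^*\}.$$
These sets span $\mathbb R^{d+1}$ and have at most $K$ elements.

Fix an oracle $\mathcal O_0$ for $\mathcal A_0$. Let $\mathcal O_s$ agree with it unless $a_s^*$ is strictly better, in which case it returns $a_s^*$. For a fixed query and uniform $s$, Hoeffding's inequality bounds the probability that the two oracles disagree by
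$$\exp\Big(-\frac{k}{16d\alpha^2}\Big)=\frac1{10M}.\tag{16}$$

**The losses.** Put
$$D_0=\log\frac1\delta,\qquad\nu^2=\frac1{128\log(20L)},\qquad\Delta=\min\left\{\frac18,\sqrt{\frac{D_0kd\nu^2}{1600L\Lambda}}\right\},\qquad u_s=-\frac{\Delta s}{\alpha d}.$$
Then $\langle u_s,\alpha s\rangle=-\Delta$. For every $b\in\mathcal B$, the assumption $d\ge64\Lambda$ gives
$$|\langle u_s,b\rangle|\le\frac{\Delta\sqrt k}{\alpha d}\le\frac\Delta2,\qquad\mathbf E_s[\langle u_s,b\rangle^2]=\frac{16\Delta^2\Lambda}{kd}.\tag{17}$$

In *instance $s$*, the action set is $\mathcal A_s$ and the oracle is $\mathcal O_s$. For $t\le L$, the loss vector is $\ell_t=(u_s,\frac12+\zeta_t)$, where the $\zeta_t$ are independent $N(0,\nu^2)$ variables clipped to $[-\frac14,\frac14]$. For $t>L$, put $\ell_t=0$. Properties (i) and (ii) hold. If the first $L$ actions all lie in $\mathcal A_0$, then $R_T(a_s^*)\ge\Delta L/2$.

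**A change of measure.** Run the algorithm for $L$ rounds with the oracle $\mathcal O_0$, giving it the observations $\frac12+o_t$ clipped to $[0,1]$. Every such observation sequence is consistent with admissible losses on $\mathcal A_0$. The algorithm therefore plays actions $(b_t,1)\in\mathcal A_0$ and makes at most $M$ queries.

Under $\mathbb P_0$, let the $o_t$ be independent $N(0,\nu^2)$ variables. Under $\mathbb P_s$, let $o_t$ instead have conditional law $N(h_t,\nu^2)$, where $h_t=\langle u_s,b_t\rangle$. Then
$$\log\frac{d\mathbb P_s}{d\mathbb P_0}=\sum_{t\le L}\frac{h_to_t}{\nu^2}-\sum_{t\le L}\frac{h_t^2}{2\nu^2}.$$
Let $\mathcal H_s$ be the event that all of the following hold:

1. The oracles $\mathcal O_s$ and $\mathcal O_0$ agree on every query made.
2. $|o_t|\le1/8$ for every $t\le L$.
3. $\sum_th_t^2/\nu^2\le D_0/10$.
4. $|\sum_th_to_t/\nu^2|\le\sqrt{D_0/10}$.

Draw $s$ uniformly and independently of a run under $\mathbb P_0$. Each of the four conditions fails with probability at most $1/10$. For the first this follows from (16), and for the second from the Gaussian tail bound. For the last two, (17) gives
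$$\mathbf E\Big[\Big(\sum_t\frac{h_to_t}{\nu^2}\Big)^2\Big]=\mathbf E\Big[\sum_t\frac{h_t^2}{\nu^2}\Big]\le\frac{D_0}{100},$$
and Markov's inequality applies.

Hence some $s$ has $\mathbb P_0(\mathcal H_s)\ge0.6$. Since $D_0\ge2$, the log-likelihood ratio on $\mathcal H_s$ is at least $-D_0/20-\sqrt{D_0/10}\ge-D_0/2$. It follows that
$$\mathbb P_s(\mathcal H_s)\ge0.6\,e^{-D_0/2}>\delta.$$

Couple $\mathbb P_s$ with instance $s$ by using $o_t-h_t$ as the Gaussian variable defining $\zeta_t$. On $\mathcal H_s$ we have $|o_t-h_t|\le1/4$, so no clipping occurs, and all oracle answers agree. The two runs then coincide.

Thus, in instance $s$, we have $R_T(a_s^*)\ge\Delta L/2$ with probability greater than $\delta$. By averaging, the same holds for some fixed sequence $(\zeta_t)$. Substituting the value of $\Delta$ proves (iii). ∎
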